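\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathfrak{E}}
\newcommand{\cF}{\mathfrak{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
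\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}

\title{\large\bf ON PERSISTENT NON-MONOTONICITY OF LOGARITHMIC ENERGY\\
FOR HERMITIAN WIGNER MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the quadratically penalised logarithmic energy of the mean spectral distribution of a Hermitian Wigner sequence need not become monotone beyond any dimension. We take purely imaginary off-diagonal entries with at least three values and a sufficiently smooth diagonal law with zero third central moment, all moments being finite. We expand the energy to order $n^{-2}$ and find an explicit positive term that is present only in odd dimensions. When the diagonal is centered, the energy therefore increases from $n$ to $n+1$ for every large even $n$. For a family of Gaussian examples with non-centered diagonal, it increases for every even $n$ and decreases for every odd $n$. This strengthens the Wigner counterexample of Assiotis \cite{Assiotis} to a conjecture of Chafa\"i, Dadoun, and Youssef \cite{CDY}.
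\end{abstract}

\section{Introduction}

\subsection{Background}

In the classical and free central limit theorems, entropy moves in one direction at every step \cite{ABBN,Shlyakhtenko}. The limit in Wigner's theorem is also the optimiser of an entropy, so one may ask whether the matrix dimension plays the role of the number of summands.

For a probability measure $\mu$ on $\R$ with finite second moment $m_2(\mu)$, put
\[
 \cE(\mu)\defeq\iint\log\frac1{|x-y|}\,\mu(\dd x)\mu(\dd y),
 \qquad
 \cF(\mu)\defeq\frac12m_2(\mu)+\cE(\mu).
\]
The semicircle law $\sigma(\dd x)=(2\pi)^{-1}\sqrt{(4-x^2)_+}\,\dd x$ is the unique minimiser of $\cF$, with $\cE(\sigma)=1/4$ and $\cF(\sigma)=3/4$; see \cite{AGZ}.

We use the notion of Wigner sequence of \cite{Assiotis,CDY}. Take an infinite Hermitian array $(\sW_{jk})$ with independent entries on and above the diagonal. Those above the diagonal share a centered complex law of variance one, and those on it share a real law with finite second moment. Let $\bM_n$ be the top-left $n\times n$ corner and let
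\[
 \rho_n\defeq\E\Big[\frac1n\sum_{j=1}^n\delta_{\lambda_j(\bM_n/\sqrt n)}\Big].
\]
Chafa\"i, Dadoun, and Youssef \cite[Question~1.1]{CDY} asked whether $\cF(\rho_n)$ decreases to $3/4$ whenever $m_2(\rho_n)=1$. They proved this for the Gaussian unitary ensemble (GUE), and their simulations suggested that it is universal.

Assiotis \cite{Assiotis} showed that it is not. With semicircular entries the energy increases from dimension one to dimension two. He also gave a counterexample, between dimensions two and three, to the analogous question for matrices with i.i.d.\ entries. Each of these results concerns one step in a small dimension, and he asked whether monotonicity is restored past a large enough dimension or under stronger assumptions.

We answer the question about a dimension threshold negatively for the class of Wigner sequences above. One fixed sequence, with bounded or with Gaussian entries, can violate monotonicity at every second step from some dimension on. Our examples have purely imaginary off-diagonal entries. We make no claim about real symmetric matrices or matrices with i.i.d.\ entries.

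\subsection{Main results}

Let $\sX$ and $\sD$ be centered real random variables of variance one with finite moments of all orders. We assume that
\begin{itemize}
\item[(A1)] the support of $\sX$ contains at least three points;
\item[(A2)] $\E\sD^3=0$, and $\sD$ has a density $p\in C^\infty(\R)$ with $\int_{\{p>0\}}(p^{(q)})^2/p<\infty$ for all $q\geq1$.
\end{itemize}
Condition (A2) holds for the standard Gaussian law. It also holds for the compactly supported law obtained by normalising and rescaling $\exp(-1/(1-x^2))\1_{\{|x|<1\}}$. For $0<v\leq1$, and with all copies independent, set
\begin{equation}\label{EqModel}
 \sW_{jk}=\ii\,\sX_{jk}=\overline{\sW_{kj}}\quad(j<k),
 \qquad
 \sW_{jj}=\sqrt{1-v}+\sqrt v\,\sD_j .
\end{equation}
This is a Wigner sequence with $m_2(\rho_n)=1$ for all $n$. When $v=1$, every entry is centered with variance one. Write $\iota_n=1$ for odd $n$ and $\iota_n=0$ for even $n$.

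Our first result identifies a parity term in the energy. Its coefficient depends only on the diagonal variance.

\begin{thm}\label{ThmMain}
Assume \textup{(A1)} and \textup{(A2)}, fix $0<v\leq1$, and consider the sequence \eqref{EqModel}. Then $\cF(\rho_n)$ is finite for all $n\geq1$, and there is a constant $K\in\R$ such that
\[
 \cF(\rho_n)=\frac34+\frac{1-v}{2n}+\frac{\log n}{4n^2}
 +\frac{K+\iota_n\Theta(v)+o(1)}{n^2},
 \qquad
 \Theta(v)\defeq\int_1^\infty\ee^{-12vr^2}\,\frac{\dd r}r .
\]
Consequently,
\begin{equation}\label{EqIncrement}
 n^2\big(\cF(\rho_{n+1})-\cF(\rho_n)\big)=(-1)^n\Theta(v)-\frac{1-v}2+o(1).
\end{equation}
In particular, if $v=1$, then $\cF(\rho_{n+1})>\cF(\rho_n)$ for every sufficiently large even $n$.
\end{thm}

For Gaussian entries our estimates are uniform in $v$. This gives a sequence whose energy alternates from the first dimension onwards.

\begin{thm}\label{ThmGaussian}
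Let $\sX$ and $\sD$ in \eqref{EqModel} be standard Gaussian. There is an absolute constant $C$ such that, for all $n\geq1$ and $0<v\leq1$,
\[
 \left|\cF(\rho_n)-\frac34-\frac{1-v}{2n}-\frac{\log n}{4n^2}
 -\iota_n\frac{\log(1/v)}{2n^2}\right|
 \leq C\,\frac{1+\sqrt{\log(1/v)}}{n^2}.
\]
Moreover, there is $v_0>0$ such that, for $0<v<v_0$,
\[
 (-1)^n\big(\cF(\rho_{n+1})-\cF(\rho_n)\big)>0\qquad\text{for every }n\geq1 .
\]
\end{thm}

The mechanism is a zero mode. The off-diagonal part of $\bM_n$ is antisymmetric, so it is singular whenever $n$ is odd. Heuristically, the diagonal spreads the zero eigenvalue over a window of width $\sqrt v/n$, which is no wider than the eigenvalue spacing. For small $v$ this is a cluster in the sense of \cite{Assiotis}. Its mass is only $1/n$, but it is forced by symmetry and needs no rare event. It costs energy of order $n^{-2}$, whereas the term $(\log n)/(4n^2)$ changes by only $O(n^{-3}\log n)$ per step. For $v=1$ the sign of the effect has to be computed. It is positive, although $\Theta(1)<3\cdot10^{-7}$.

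The dependence of antisymmetric Gaussian matrices on parity is classical \cite{Ivanov,Mehta}. Gaussian ensembles with symmetric and antisymmetric parts of different sizes were solved by Mehta and Pandey \cite{MehtaPandey}. The broadening of zero modes is studied in \cite{KMS}, and bulk universality for antisymmetric Wigner matrices in \cite{SosoeSmilansky}. Local limits of this kind do not determine the energy to order $n^{-2}$, which involves all scales and the whole spectrum.

The proof has two parts. In Section~\ref{SectionComparison} we replace the random diagonal by a small orthogonally invariant perturbation. The main point is that the difference of the two Gaussian generators is a sum of terms, each of which changes sign under a rotation of two coordinates. We combine this with Lindeberg replacement \cite{Chatterjee,TaoVu}. In Section~\ref{SectionSolvable} we solve the resulting ensemble by the contour integral method of Br\'ezin and Hikami \cite{BH97,BH08}, using a Gaussian component of fixed size as in \cite{Johansson}.

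\paragraph{Conventions.} By the \emph{Gaussian case} we mean the setting of Theorem~\ref{ThmGaussian}. Constants, including those in $O(\cdot)$ and the threshold $n_0$ below, may depend on the entry laws and on $v$. In the Gaussian case they never depend on $v$. Limits are taken as $n\to\infty$ with $v$ fixed, unless stated otherwise.

\section{Elementary Fourier bounds for the energy}\label{SectionPreliminaries}

Let $V$ be the even function that vanishes on $[-2,2]$ and equals $\int_2^{x}\sqrt{y^2-4}\,\dd y$ for $x>2$. The logarithmic potential of $\sigma$ satisfies
\begin{equation}\label{EqPotential}
 \frac{x^2}2+2\int\log\frac1{|x-y|}\,\sigma(\dd y)=1+V(x);
\end{equation}
see \cite[Section~2.6]{AGZ} or \cite[Section~3]{Assiotis}. For functions on $(0,\infty)$ write
\[
 \langle f,g\rangle=\operatorname{Re}\int_0^\infty f\bar g\,\frac{\dd\tau}\tau,
 \quad \|f\|^2=\langle f,f\rangle,
 \quad
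 \cN(f)^2=\int_0^\infty|f|^2\Big(1+\frac\tau n\Big)\frac{\dd\tau}{\tau^2}.
\]
Put $\widehat\mu(\tau)=\int\ee^{\ii\tau x}\mu(\dd x)$. With $J_k$ and $I_k$ the usual Bessel functions, $\widehat\sigma(\tau)=J_1(2\tau)/\tau$.

The following standard identity splits the excess energy into two nonnegative parts, which we shall estimate separately.

\begin{lem}\label{LemFourier}
If $m_2(\mu)<\infty$, then $\cF(\mu)-\frac34=\int V\dd\mu+\|\widehat\mu-\widehat\sigma\|^2$ in $[0,\infty]$.
\end{lem}

\begin{proof}
For $\eta>0$,
\[
 -\frac12\log\big(\eta^2+(x-y)^2\big)
 =-\log\eta-\int_0^\infty\ee^{-\eta\tau}\big(1-\cos\tau(x-y)\big)\frac{\dd\tau}\tau .
\]
The integral of this kernel against $(\mu-\sigma)^{\otimes2}$ is $\int_0^\infty\ee^{-\eta\tau}|\widehat\mu-\widehat\sigma|^2\dd\tau/\tau$. Expand the product measure, let $\eta\downarrow0$ by monotone convergence in each term, and use \eqref{EqPotential} and $\cE(\sigma)=1/4$.
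\end{proof}

For a random $n\times n$ Hermitian matrix $\bK$, define
\[
 \varphi_\bK(\tau)=\E\Tr\ee^{\ii\tau\bK},\qquad
 \cV(\bK)=n\,\E\Tr V(\bK),\qquad
 \cQ(\bK)=\cV(\bK)+\|\varphi_\bK-n\widehat\sigma\|^2 .
\]
Let $\bH=(\bM_n-\sqrt{1-v}\,\bI)/\sqrt n$. Since $\E\Tr\bH=0$ and $\cE$ is translation invariant, Lemma~\ref{LemFourier} gives
\begin{equation}\label{EqReduction}
 \cF(\rho_n)=\frac34+\frac{1-v}{2n}+\frac{\cQ(\bH)}{n^2}.
\end{equation}

The next lemma uses a common shift of the diagonal, as in \cite{Assiotis}. It disposes of frequencies much larger than $n/\sqrt v$ and shows that the energies are finite.

\begin{lem}\label{LemDecay}
For every integer $q\geq1$, we have $|\varphi_\bH(\tau)|\leq C_q\,n\,\big(n/(\sqrt v\,\tau)\big)^q$. In particular, $\cQ(\bH)<\infty$ for all $n$.
\end{lem}

\begin{proof}
View $\Tr\ee^{\ii\tau\bH}$ as a function of $(\sD_1,\dots,\sD_n)$. The operator $\mathcal D=\sum_j\partial_j$ multiplies it by $\ii\tau\sqrt{v/n}$. Integration by parts gives
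\[
 |\varphi_\bH(\tau)|\leq n\big(\tau\sqrt{v/n}\big)^{-q}\|\mathcal D^qp^{\otimes n}\|_{L^1}.
\]
The ratio $\mathcal D^qp^{\otimes n}/p^{\otimes n}$ is a sum of $n^q$ products of the variables $(p^{(l)}/p)(\sD_j)$, $l\geq1$, over distinct indices $j$. By (A2) these variables are square integrable and centered. Two products are orthogonal unless they involve the same set of indices, so the $L^2(p^{\otimes n})$ norm of the ratio is $O(n^{q/2})$. This proves the bound. Finiteness follows because $V(x)\leq x^2/2$ and $\varphi_\bH-n\widehat\sigma$ is Lipschitz and vanishes at zero.
\end{proof}

Both parts of $\cQ$ are stable in the norm $\cN$. This will allow us to change the ensemble.

\begin{lem}\label{LemStability}
Suppose that $\bK$ satisfies $\E\|\bK\|_\op^4=O(n^2)$ and $\Prob(\|\bK\|_\op>2+n^{-1/2})=O(n^{-D})$ for every $D$, and that the same holds for $\bK'$. Then
\[
 |\cV(\bK)-\cV(\bK')|+\|\varphi_\bK-\varphi_{\bK'}\|
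 \leq C\sqrt n\,\cN(\varphi_\bK-\varphi_{\bK'})+C/n .
\]
\end{lem}

\begin{proof}
Clearly $\|\cdot\|\leq\sqrt n\,\cN(\cdot)$. Put $\ell=n^{-1/2}$. Let $f$ be the even continuous function equal to $V$ on $[0,2+\ell]$, affine on $[2+\ell,2+2\ell]$, and zero beyond. Replacing $V$ by $f$ changes $\cV(\bK)$ and $\cV(\bK')$ by $O(1/n)$. Also $\|f'\|_{L^2(\R)}\leq C\ell$. Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
 |\E\Tr f(\bK)-\E\Tr f(\bK')|\leq C\ell\,\cN(\varphi_\bK-\varphi_{\bK'}).\qedhere
\]
\end{proof}

Our reference ensemble is the GUE matrix $\bU$ with entries of variance $1/n$. By \cite[Theorem~1.1]{CDY}, with $\gamma_{\mathrm E}$ denoting Euler's constant,
\begin{equation}\label{EqGUEEnergy}
 \cQ(\bU)=\frac{n^2}2\Big(\log n+\gamma_{\mathrm E}+\frac1{2n}-\sum_{k=1}^n\frac1k\Big)\longrightarrow\frac1{24}.
\end{equation}
Moreover $\varphi_\bU(\tau)=\ee^{-\tau^2/(2n)}L^{(1)}_{n-1}(\tau^2/n)$, with $L^{(1)}_{n-1}$ a Laguerre polynomial \cite{HT}. The normalisation $\int_0^\infty x\ee^{-x}L^{(1)}_{n-1}(x)^2\dd x=n$ therefore gives
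\begin{equation}\label{EqGUETail}
 \int_{rn}^\infty|\varphi_\bU(\tau)|^2\frac{\dd\tau}\tau\leq\frac1{2r^4n},\qquad r>0 .
\end{equation}

\section{Reduction to a solvable ensemble}\label{SectionComparison}

\subsection{The ensemble and derivative bounds}

Throughout, $\sg$ denotes a standard real Gaussian variable, independent of everything else. There are $t\in(0,1)$ and a bounded centered variable $\sX_0$ of variance one such that
\[
 \sX'=\sqrt{1-t}\,\sX_0+\sqrt t\,\sg
\]
has the same first five moments as $\sX$. Indeed, this prescribes the moments $m_0,\dots,m_5$ of $\sX_0$ as continuous functions of $t$. By (A1), the matrix $(m_{j+k})_{0\leq j,k\leq2}$ is positive definite at $t=0$, and hence for small $t$. Gaussian quadrature then provides a three-point law with these moments. In the Gaussian case we take instead $t=1$ and $\sX'=\sg$.

Let $\bX_0$ and $\bA$ be Hermitian with zero diagonal, and with independent entries above the diagonal distributed as $\ii\sqrt{(1-t)/n}\,\sX_0$ and $\ii\sg$, respectively. Thus $\bX_0=0$ if $t=1$. Let $\mathbf O$ be a Gaussian orthogonal ensemble matrix with off-diagonal variance one and diagonal variance two. Taking these matrices independent, put
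\begin{equation}\label{EqSolvable}
\begin{gathered}
 s=\frac v{n(n+2)},\qquad
 \bX'=\bX_0+\sqrt{t/n}\,\bA,\\
 \bY=\sqrt s\,(\mathbf O+\sg\bI),\qquad
 \bH'=\bX'+\bY .
\end{gathered}
\end{equation}
Note that $v/3\leq n^2s\leq v$. Because of the scalar term in $\bY$,
\begin{equation}\label{EqScalarDecay}
 |\varphi_{\bH'}(\tau)|\leq n\ee^{-s\tau^2/2},
\end{equation}
and the same bound holds conditionally on $\bX_0$.

We use the local semicircle law and the norm bound of \cite[Theorem~2.3 and Section~7]{EKYY}, which impose no symmetry class. After a rescaling by $1+O(1/n)$ they give the following. Let $\bK$ be Hermitian with independent centered entries on and above the diagonal. Suppose that the off-diagonal entries have a common variance $n^{-1}+O(n^{-2})$, that the diagonal entries have a common variance $O(n^{-1})$, and that the standardised entries have uniformly bounded moments of each order. Write $\bG(z)=(z-\bK)^{-1}$. For all $\gamma,D>0$, with probability $1-O(n^{-D})$,
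\begin{equation}\label{EqLocalLaw}
 \|\bK\|_\op\leq2+n^{-2/3+\gamma},\qquad
 \sup_{\operatorname{Im}z\geq n^{-1+\gamma}}\max_{j,k}|\bG_{jk}(z)|\leq C .
\end{equation}

For any Hermitian $\bK$, set
\[
 \Gamma(\bK)=1\vee\sup_{\operatorname{Im}z\geq1/n}\max_{j,k}|\bG_{jk}(z)|\leq n .
\]
This is unchanged by adding a real multiple of $\bI$. Since $|(\bG^2)_{jk}|\leq\max_l|\operatorname{Im}\bG_{ll}|/\operatorname{Im}z$, we have the familiar fact that
\begin{equation}\label{EqMonotone}
 y\longmapsto y\max_{j,k}|\bG_{jk}(x+\ii y)|\quad\text{is nondecreasing on }(0,\infty).
\end{equation}
In particular, \eqref{EqLocalLaw} implies $\Gamma(\bK)\leq Cn^\gamma$.

For $T\geq n$, let $\cN_T(f)=\cN(f\1_{(0,T]})$. We regard $F(\bK)=(\Tr\ee^{\ii\tau\bK}-n)_{0<\tau\leq T}$ as a vector in the Hilbert space with this norm. Call a Hermitian matrix $\bB$ \emph{elementary} if it has at most two nonzero entries, each of modulus one, and write $\partial_\bB$ for the derivative in direction $\bB$.

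The next lemma bounds the derivatives of $F$ at all frequencies at once. It will control every Taylor remainder in the comparison.

\begin{lem}\label{LemDerivative}
If $q\geq1$ and $\bB_1,\dots,\bB_q$ are elementary, then
\[
 \cN_T\big(\partial_{\bB_1}\cdots\partial_{\bB_q}F(\bK)\big)\leq C_q\big(\Gamma(\bK)T/n\big)^q .
\]
\end{lem}

\begin{proof}
Put $M=\Gamma(\bK)T/n$ and $z=x-\ii/T$. By \eqref{EqMonotone}, all entries of $\bG(z)$ are bounded by $M$. If $g$ is the Stieltjes transform of a probability measure, then
\[
 \int|g(z)|^2\dd x=2\int|\operatorname{Im}g(z)|^2\dd x\leq2\pi\sup_x|g(z)|.
\]
By polarisation, $\int|\bG_{jk}(z)|^2\dd x\leq CM$.

Since $\partial_\bB\Tr\ee^{\ii\tau\bK}=\ii\tau\Tr(\bB\ee^{\ii\tau\bK})$,
\[
 \int_0^\infty\ee^{-\ii\tau z}\,\partial_{\bB_1}\cdots\partial_{\bB_q}\Tr\ee^{\ii\tau\bK}\,\frac{\dd\tau}\tau
 =\partial_{\bB_2}\cdots\partial_{\bB_q}\Tr\big(\bB_1\bG(z)\big).
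\]
The right side is a sum of boundedly many products of $q$ resolvent entries, so its squared $L^2(\dd x)$ norm is at most $C_qM^{2q-1}$. Now apply Plancherel's theorem. On $(0,T]$ we have $\ee^{-\tau/T}\geq\ee^{-1}$ and $1+\tau/n\leq2M$, which gives the claim.
\end{proof}

\subsection{The comparison}

We can now show that $\bH'$ has the same energy as $\bH$, to the accuracy needed for both theorems.

\begin{prop}\label{PropComparison}
For all $n\geq1$, we have $|\cQ(\bH)-\cQ(\bH')|\leq Cn^{-1/3}\big(1+\sqrt{\cQ(\bH')}\big)$.
\end{prop}

\begin{proof}
By \eqref{EqLocalLaw} and Lemma~\ref{LemStability}, it suffices to prove $\cN(\varphi_\bH-\varphi_{\bH'})\leq Cn^{-5/6}$. Take $T=n^{1.01}/\sqrt v$. By Lemma~\ref{LemDecay} and \eqref{EqScalarDecay}, the frequencies $\tau>T$ contribute $O(n^{-1})$. Write $f=\widetilde O(x)$ for $\cN_T(f)\leq Cn^{0.09}x$. We shall prove that
\[
 \E F(\bH)-\E F(\bH')=\widetilde O(n^{-1}).
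\]

Each matrix at which we evaluate a derivative is obtained from one satisfying the hypotheses of \eqref{EqLocalLaw} by adding a real scalar and changing boundedly many entries. The changes are dominated by variables of size $O(n^{-1/2})$ in every $L^p$. By the resolvent identity, they at most double $\Gamma$ outside an event of probability $O(n^{-D})$, on which we use $\Gamma\leq n$. Lemma~\ref{LemDerivative} therefore shows that all derivatives of $F$ of order $1\leq q\leq8$ in elementary directions are $\widetilde O(v^{-q/2})$ in every $L^p$, uniformly along the segments used in Taylor's formula.

\emph{Step 1: matching moments.} In the Gaussian case there is nothing to do in this step. Otherwise, replace the copies of $\sX$ by copies of $\sX'$, one at a time. Five moments agree, so Taylor's formula shows that each replacement changes $\E F$ by $\widetilde O(n^{-3})$. Then replace each $\sD_j$ by a standard Gaussian. Three moments agree, so each of these replacements costs $\widetilde O(n^{-2})$. Hence
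\[
 \E F(\bH)-\E F(\bX'+\bD)=\widetilde O(n^{-1}),
\]
where $\bD$ is diagonal with independent centered Gaussian entries of variance $v/n$.

\emph{Step 2: interpolation.} Let $\bH_\theta=\bX'+\sqrt\theta\,\bD+\sqrt{1-\theta}\,\bY$, with independent summands. Denote the matrix units by $\bE_{jk}$. Let $\partial_j$ and $\partial_{jk}$ be the derivatives in the directions $\bE_{jj}$ and $\bE_{jk}+\bE_{kj}$. The covariance of $\bD$ corresponds to the operator $(v/n)\sum_j\partial_j^2$, and that of $\bY$ to
\[
 s\Big[\sum_{j<k}\partial_{jk}^2+2\sum_j\partial_j^2+\Big(\sum_j\partial_j\Big)^2\Big]
 =s(n+2)\sum_j\partial_j^2-s\sum_{j<k}\mathcal L_{jk},
\]
where $\mathcal L_{jk}=(\partial_j-\partial_k)^2-\partial_{jk}^2$. As $s(n+2)=v/n$, Gaussian integration by parts gives
\[
 \frac{\dd}{\dd\theta}\E F(\bH_\theta)=\frac s2\sum_{j<k}\E\,\mathcal L_{jk}F(\bH_\theta).
\]
Since $n^2s\leq v$, it remains to prove
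\begin{equation}\label{EqPair}
 \E\,\mathcal L_{jk}F(\bH_\theta)=\widetilde O\big((vn)^{-1}\big).
\end{equation}

\emph{Step 3: making two rows Gaussian.} This step is also empty in the Gaussian case. Fix $j<k$. For each $l\notin\{j,k\}$, replace the copies of $\sX'$ at positions $\{j,l\}$ and $\{k,l\}$ by standard Gaussians, one at a time. One replacement, in the elementary direction $\bB$, changes $\E\,\mathcal L_{jk}F$ by
\[
 -\tfrac16\E[\sX^3]\,n^{-3/2}\,\E\,\partial_\bB^3\mathcal L_{jk}F(\bK)+\widetilde O(n^{-2}),
\]
where $\bK$ is the current matrix with that copy set to zero.

Conjugation by the sign change of coordinate $l$ preserves $F$, reverses $\bB$, and fixes the directions in $\mathcal L_{jk}$. It therefore changes the sign of $\partial_\bB^3\mathcal L_{jk}F$. If the remaining copies of $\sX'$ in row $l$ were Gaussian, the law of $\bK$ would be invariant under this conjugation and the expectation would vanish. Making them Gaussian costs $n\cdot\widetilde O(n^{-3/2})$, since two moments agree. Thus $\E\,\partial_\bB^3\mathcal L_{jk}F(\bK)=\widetilde O(n^{-1/2})$, and the $2(n-2)$ replacements together cost $\widetilde O(n^{-1})$.

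\emph{Step 4: rotation.} Write $\bD=\bD'+\mathsf b(\bE_{jj}-\bE_{kk})$ with $\mathsf b=(\bD_{jj}-\bD_{kk})/2$. Then $\mathsf b$ is independent of $\bD'$ and is centered Gaussian with variance $v/(2n)$. Setting $\mathsf b$ to zero changes $\E\,\mathcal L_{jk}F$ by $\widetilde O(vn^{-1}\cdot v^{-2})$.

The law of the resulting matrix is invariant under conjugation by rotations of the $(j,k)$ plane. Indeed, these rotations fix $\bD'$ and $\ii(\bE_{jk}-\bE_{kj})$. They also preserve the law of $\bY$ and the law of the Gaussian pairs introduced in Step~3. The rotation by $\pi/4$ sends $\bE_{jj}-\bE_{kk}$ to $\bE_{jk}+\bE_{kj}$, so the expectation of $\mathcal L_{jk}F$ is now zero. This proves \eqref{EqPair}.
\end{proof}

\section{The solvable ensemble}\label{SectionSolvable}

\subsection{An exact formula}

Let $\sigma_t$ be the image of $\sigma$ under multiplication by $\sqrt{1-t}$, and let $g_t(z)=\int(z-x)^{-1}\sigma_t(\dd x)$. Fix $R$ with $2\sqrt{1-t}<R<2-t$.

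By \eqref{EqLocalLaw}, the event $\{\|\bX_0\|_\op\leq R\}$ has probability $1-O(n^{-D})$ for every $D$. The entries of $\bX_0$ are bounded, so \eqref{EqScalarDecay} shows that $\cQ(\bH')$, computed conditionally on any value of $\bX_0$, is bounded by a fixed power of $n$. Conditioning on this event therefore changes $\cQ(\bH')$ by $o(1)$. It changes nothing in the Gaussian case. \emph{From now on $\bX_0$ is conditioned on this event.}

Put $a=t/n-s$. Unless stated otherwise, $n\geq n_0$ with $n_0$ large. In particular $a\geq t/(2n)$, which in the Gaussian case holds for all $n\geq1$.

Put $\kappa_n=(-1)^n/2$. For a purely imaginary Hermitian matrix $\bK$ with characteristic polynomial $P$, and for $\delta\neq0$, define
\[
 \Psi_\bK(u,\delta)=\frac1{2\pi\ii}\oint\ee^{uw}\Big(\frac1\delta-\frac1{2w}\Big)\frac{P(w+\delta/2)}{P(w-\delta/2)}\,\dd w,
\]
where the contour surrounds all poles counterclockwise. Let $\Psi=\E\Psi_{\bX_0}$.

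The next lemma expresses $\Phi(u)\defeq\E\Tr\ee^{u\bH'}$ through this integral. All our asymptotics will be read from it.

\begin{lem}\label{LemExact}
For $u\in\C\setminus\{0\}$,
\begin{equation}\label{EqExact}
\begin{split}
 \Phi(u)=\ee^{su^2/2}\Big[&\tfrac12\ee^{su^2}+\Psi(u,au+2su)\\
 &+su\int_0^u\ee^{su(u-u')}\Psi(u',au'+2su)\,\dd u'\Big],
\end{split}
\end{equation}
where the integral is along the segment. The formula remains true if the coefficient $\frac12$ of $\ee^{su^2}$ is replaced by $\iota_n$ and, at the same time, $\Psi$ is replaced by $\Psi+\kappa_n$. In the Gaussian case both forms hold for all $n\geq1$.
\end{lem}

\begin{proof}
We use Harish-Chandra's formula \cite{HC} for the heat semigroup in two cases. In the first, $\bK$ is Hermitian with eigenvalues $\lambda_1,\dots,\lambda_n$, and we put $\mathbf N=\sqrt n\,\bU$ and $\varpi(\lambda)=\prod_{j<k}(\lambda_j-\lambda_k)$. In the second, $\bK$ is also purely imaginary, with eigenvalues $\pm\lambda_1,\dots,\pm\lambda_{\lfloor n/2\rfloor}$ and an extra zero if $n$ is odd. We then put $\mathbf N=\bA$ and $\varpi(\lambda)=\prod_{j<k}(\lambda_j^2-\lambda_k^2)\prod_j\lambda_j^{\iota_n}$. In both cases $\varpi$ is harmonic, and
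\[
 \varpi(\lambda)\,\E f(\bK+\sqrt b\,\mathbf N)=\E\big[(\varpi f)(\lambda+\sqrt b\,\mathbf g)\big]
\]
for $b>0$ and every continuous function $f$ of the spectrum of at most exponential growth. Here $\mathbf g$ is a standard Gaussian vector. Harmonicity and a Gaussian shift show that averaging over $\lambda+\sqrt b\,\mathbf g$ acts on the functions
\[
 f_j^\pm(\lambda;\delta)=\ee^{u(\pm\lambda_j+\delta/2)}\varpi(\lambda\pm\delta e_j)
\]
by replacing $\delta$ with $\delta+bu$. We compute for generic $\lambda$ and $\delta$, and extend by continuity.

In the first case $\varpi\Tr\ee^{u\bK}=\sum_jf_j^+(\lambda;0)$. With $\delta=bu$, the residue theorem gives
\begin{equation}\label{EqBH}
 \E\Tr\ee^{u(\bK+\sqrt{bn}\,\bU)}
 =\frac1{2\pi\ii\delta}\oint\ee^{uw}\frac{P(w+\delta/2)}{P(w-\delta/2)}\,\dd w .
\end{equation}

In the second case $P(-x)=(-1)^nP(x)$, so the integrand of $\Psi_\bK$ has residue $-\kappa_n$ at $0$. It is regular at $\delta/2$, and its residue at $\pm\lambda_j+\delta/2$ is $f_j^\pm(\lambda;\delta)/\varpi(\lambda)$. Hence
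\begin{equation}\label{EqFlow}
 \E\Psi_{\bK+\sqrt a\bA}(u,\delta)=\Psi_\bK(u,\delta+au).
\end{equation}

Write the integrand of $\Psi_\bK(u,\delta)$ as $\ee^{uw}k(w)$, so that $k(\infty)=1/\delta$. The right side of \eqref{EqBH} is the contour integral of $\ee^{uw}k(w)\big(1+\frac{\delta/2}{w-\delta/2}\big)/(2\pi\ii)$. Since
\[
 \frac{\ee^{uw}}{w-\delta/2}=\frac{\ee^{u\delta/2}}{w-\delta/2}+\int_0^u\ee^{(u-u')\delta/2}\ee^{u'w}\,\dd u',
\]
it equals
\[
 \Psi_\bK(u,\delta)+\frac12\ee^{u\delta/2}+\frac\delta2\int_0^u\ee^{(u-u')\delta/2}\Psi_\bK(u',\delta)\,\dd u'.
\]

Now $\bH'$ has the law of $\bX_0+\sqrt a\,\bA+\sqrt{2sn}\,\bU+\sqrt s\,\sg\bI$, with independent summands. Take $\bK=\bX_0+\sqrt a\,\bA$ and $b=2s$, and use \eqref{EqFlow}. This proves \eqref{EqExact}. Adding $\kappa_n$ to $\Psi$ adds $\kappa_n\ee^{su^2}$ to the bracket, and $\frac12-\kappa_n=\iota_n$. This gives the second form.
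\end{proof}

From now on $P$ is the characteristic polynomial of $\bX_0$. For $z\notin[-R,R]$ put
\[
 Z(z)=\Tr\log(1-\bX_0/z)-n\int\log(1-x/z)\,\sigma_t(\dd x),
\]
so that $P'/P=ng_t+Z'$. Our contours will stay at a fixed distance from the poles created by $\bX_0$. We therefore need only the following global estimate, whose proof uses standard arguments from \cite{GZ,KKP}.

\begin{lem}\label{LemGlobal}
For every compact $\mathcal K\subset\C\setminus[-R,R]$ and every $b>0$, the expectations $\E\exp(b\sup_{\mathcal K}|Z|)$ are bounded in $n$. Moreover, $\E Z$ converges locally uniformly.
\end{lem}

\begin{proof}
If $t=1$, then $Z=0$. Let $t<1$, and drop the conditioning for the moment. Put $\bK=\bX_0/\sqrt{1-t}$, and let $f$ be smooth and supported in $[-10,10]$. The real and imaginary parts of $f$ are differences of convex Lipschitz functions. Talagrand's inequality, as in \cite[Theorem~1.1]{GZ}, shows that $\Tr f(\bK)-\E\Tr f(\bK)$ is sub-Gaussian uniformly in $n$.

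To bound the mean, let $\bG=(z-\bK)^{-1}$ with $y=\operatorname{Im}z\in(0,1]$. Write $\bK=n^{-1/2}\sum_{j<k}\xi_{jk}\bB_{jk}$, where $\bB_{jk}=\ii(\bE_{jk}-\bE_{kj})$. Apply the expansion
\[
 \E[\xi h(\xi)]=\E h'(\xi)+\tfrac12\E[\xi^3]\,\E h''(\xi)+O(\|h'''\|_\infty)
\]
to each entry in $z\Tr\bG=n+\Tr(\bK\bG)$. This gives
\[
 z\,\E\Tr\bG=n+\frac1n\sum_{j<k}\E\Tr(\bB_{jk}\bG)^2
 +\frac{\E\sX_0^3}{n^{3/2}}\sum_{j<k}\E\Tr(\bB_{jk}\bG)^3+O(y^{-4}).
\]
The first sum is $\E(\Tr\bG)^2+O(ny^{-2})$. Each monomial in the second sum contains an off-diagonal entry of $\bG$, and $\sum_{j,k}|\bG_{jk}|\leq n^{3/2}/y$, so that sum is $O(n^{3/2}y^{-3})$. The Efron--Stein inequality gives $\operatorname{Var}\Tr\bG=O(y^{-6})$. Thus $m=n^{-1}\E\Tr\bG$ satisfies
\[
 (m-g_0)(m-1/g_0)=m^2-zm+1=O(n^{-1}y^{-6}).
\]
As $\operatorname{Im}m<0$ and $\operatorname{Im}(1/g_0)\geq y$, we obtain $n|m-g_0|\leq Cy^{-7}$. The Helffer--Sj\"ostrand formula yields $\E\Tr f(\bK)-n\int f\dd\sigma=O(1)$.

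These bounds depend on finitely many derivatives of $f$. Apply them to smooth extensions of $\log(1-x/z)$ from $[-R,R]$, suitably rescaled, and restore the conditioning. This bounds $\E\ee^{b|Z(z)|}$ locally uniformly in $z$. The mean value inequality and Jensen's inequality give the bound for the supremum.

Finally, before conditioning, $\E\Tr(\sqrt n\,\bX_0)^k$ vanishes for odd $k$. For even $k$ it is a polynomial in $n$, as one sees by grouping closed walks according to the relative order of their vertices. By Wigner's theorem its leading term is $n^{k/2+1}\int x^k\dd\sigma_t$. Hence $\E\Tr\bX_0^k-n\int x^k\dd\sigma_t$ converges, with or without the conditioning. The Laurent coefficients of $\E Z$ at infinity therefore converge, and Vitali's theorem completes the proof.
\end{proof}

\subsection{Low frequencies and the spectral edge}

For small $\varepsilon\in\C$ put
\[
 c(\varepsilon)=\frac1\varepsilon\int_0^\varepsilon\sqrt{1+x^2/4}\,\dd x=1+O(\varepsilon^2).
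\]
The following change of variables, in the spirit of \cite{CFU}, turns $\Psi$ into a Bessel integral. Its phase does not depend on $t$, so the leading term will cancel against that of the GUE.

\begin{lem}\label{LemBessel}
There are $r_0\in(0,1/2)$ and an open annulus containing the unit circle, depending only on $t$, with the following property. Let $\varepsilon=u/n$ and $\delta=t\varepsilon+d\neq0$, where $0<|\varepsilon|\leq2r_0$ and $|d|\leq r_0$. Then
\begin{equation}\label{EqBessel}
 \delta\,\Psi(u,\delta)=\frac1{2\pi\ii}\oint_{|\zeta|=1}\ee^{uc(\varepsilon)(\zeta+1/\zeta)}A(\zeta)\,\frac{\dd\zeta}\zeta,
\end{equation}
where $A$ is analytic in the annulus and satisfies there
\[
 A(\zeta)=\big(\zeta^{-1}-(1-t)\zeta\big)\ee^{nd\zeta}+O\big((|\varepsilon|+|d|)\ee^{Cn|d|}\big).
\]
\end{lem}

\begin{proof}
The map $w_0(\zeta)=\zeta^{-1}+(1-t)\zeta$ sends the unit circle, with reversed orientation, to an ellipse surrounding $[-R,R]$. On a thin closed annulus around the unit circle, $w_0$ avoids $[-R,R]$ and $g_t(w_0(\zeta))=\zeta$. Put
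\[
 S_\varepsilon(w)=w+\frac1\varepsilon\int_{w-t\varepsilon/2}^{w+t\varepsilon/2}g_t(z)\,\dd z .
\]
The function $S=S_\varepsilon\circ w_0$ is odd and equals $\zeta+\zeta^{-1}+O(\varepsilon^2)$. It therefore has critical points $\pm\zeta_\varepsilon$, analytic in $\varepsilon$, with $\zeta_\varepsilon=1+O(\varepsilon^2)$.

To find the critical value, let $w=w_0(\zeta_\varepsilon)$ and $\zeta_\pm=g_t(w\pm t\varepsilon/2)$. Criticality means $\zeta_--\zeta_+=\varepsilon$. The equation $w_0(\zeta_+)-w_0(\zeta_-)=t\varepsilon$ then gives $\zeta_+\zeta_-=1$. Hence
\[
 \frac{\dd}{\dd\varepsilon}\big[\varepsilon S(\zeta_\varepsilon)\big]
 =w+\frac t2(\zeta_++\zeta_-)=\zeta_++\zeta_-=\sqrt{4+\varepsilon^2},
\]
and so $S(\pm\zeta_\varepsilon)=\pm2c$, where $c=c(\varepsilon)$.

It follows that $Q=(S^2-4c^2)/(\zeta-\zeta_\varepsilon^2/\zeta)^2$ is analytic in the annulus. It equals $1+O(\varepsilon^2)$ on the boundary, and hence everywhere. The new variable
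\[
 \zeta'=\frac{S+(\zeta-\zeta_\varepsilon^2/\zeta)\sqrt Q}{2c}=\zeta+O(\varepsilon^2)
\]
satisfies $S=c(\zeta'+1/\zeta')$. Inverting on a thinner annulus, we obtain an analytic map $w_\varepsilon=w_0+O(\varepsilon^2)$ with $S_\varepsilon(w_\varepsilon(\zeta))=c(\zeta+1/\zeta)$.

Substitute $w=w_\varepsilon(\zeta)$ in the definition of $\Psi$. Since $P'/P=ng_t+Z'$,
\begin{align*}
 \ee^{uw}\frac{P(w+\delta/2)}{P(w-\delta/2)}
 =\exp\Big(&uc(\zeta+1/\zeta)+nd\big(\zeta+O(|\varepsilon|+|d|)\big)\\
 &+Z(w+\delta/2)-Z(w-\delta/2)\Big).
\end{align*}
By Lemma~\ref{LemGlobal}, the random factor has expectation $1+O(|\delta|)$. Finally, $1-\delta/(2w)=1+O(|\delta|)$ and $-\zeta w_\varepsilon'(\zeta)=\zeta^{-1}-(1-t)\zeta+O(\varepsilon^2)$.
\end{proof}

Write $\beta(x)=\ee^{2|\operatorname{Re}x|}(1+|x|)^{-1/3}$. If $x$ is real, imaginary, or of modulus at most $3$, then $\sup_{k\in\mathbb Z}|I_k(2x)|\leq C\beta(x)$. For real $x$ this follows from $|I_k|\leq I_0$, and for imaginary $x$ from Landau's bound $|J_k(y)|\leq\min(1,|y|^{-1/3})$ for real $y$ \cite{Landau}. Let
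\[
 \mathcal U=\{u:\ 0<|u|\leq2r_0n,\ \text{and } u\in\R\cup\ii\R\text{ or }|u|\leq2\}.
\]
For $u\in\mathcal U$, a Laurent expansion shows that an amplitude bounded by $M$ on the annulus contributes $O(M\beta(uc))$ to \eqref{EqBessel}. We record two consequences.

First take $\delta=au+2su$. Then $d=su$, so $n|d|\leq|\varepsilon|$ and $\delta=t\varepsilon(1+O(1/n))$. The proof of the lemma also applies to \eqref{EqBH} with $\bK=0$, $t=1$ and $d=0$, after decreasing $r_0$ if necessary. Thus, for $u\in\mathcal U$ and $c=c(u/n)$,
\begin{equation}\label{EqLeading}
\begin{aligned}
 \Psi(u,au+2su)&=\frac nuI_1(2uc)+O\big(\beta(uc)\big),\\
 \E\Tr\ee^{u\bU}&=\frac nuI_1(2uc)+O\big(|u|n^{-1}\beta(uc)\big).
\end{aligned}
\end{equation}

Next let $u'\in\mathcal U$ lie on the segment $[0,u]$, where $2s|u|\leq r_0$, and take $\delta=au'+2su$. Put $y=2ns|u|$. Then $d=2su-su'$ satisfies $n|d|\leq y$, and $|su/\delta|\leq C\min(1,y/|u'|)$. Hence
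\begin{equation}\label{EqIntegrand}
 |su\,\Psi(u',au'+2su)|\leq C\ee^{Cy}\min(1,y/|u'|)\,\beta\big(u'c(u'/n)\big).
\end{equation}
We use this together with $\int_0^\infty\min(1,y/x)\,x^{-1/3}\dd x=\frac92y^{2/3}$.

These bounds compare $\bH'$ with the GUE up to frequency $2r_0n$. They also settle the potential part of the energy.

\begin{prop}\label{PropLow}
Let $\Delta_n=\varphi_{\bH'}-\varphi_\bU$. Then $\Delta_n(\tau)$ converges for every fixed $\tau>0$, and
\begin{equation}\label{EqLow}
 \big|\Delta_n(\tau)-\tfrac12\1_{\{\tau\geq1\}}\big|
 \leq C\min(\tau,\tau^{-1/3})+C(\tau/n)^{2/3},\qquad0<\tau\leq2r_0n .
\end{equation}
Moreover $\cV(\bH')-\cV(\bU)\to0$, uniformly in $v$ in the Gaussian case.
\end{prop}

\begin{proof}
Insert \eqref{EqLeading} and \eqref{EqIntegrand} in \eqref{EqExact}, using $|su^2|\leq|u/n|^2$ and $y\leq2|u|/n$. For $u\in\mathcal U$ we obtain
\begin{equation}\label{EqComplexLow}
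 \Phi(u)-\E\Tr\ee^{u\bU}
 =\frac12+O\Big(\ee^{2|\operatorname{Re}(uc)|}\big((1+|u|)^{-1/3}+|u/n|^{2/3}\big)\Big).
\end{equation}
This gives \eqref{EqLow} for $\tau\geq1$. The left side of \eqref{EqComplexLow} is entire, vanishes at zero, and is uniformly bounded on $|u|\leq2$. The Schwarz lemma gives \eqref{EqLow} for $\tau<1$.

Now fix $u=\ii\tau$ and let $\delta=au+2su$. The last term in the bracket of \eqref{EqExact} tends to zero by \eqref{EqIntegrand}. We have $\delta^{-1}=n/(tu)-v/(t^2u)+O(1/n)$. On the fixed ellipse $w_0(\{|\zeta|=1\})$, Lemma~\ref{LemGlobal} gives
\[
 \E\frac{P(w+\delta/2)}{P(w-\delta/2)}
 =\ee^{tug_t(w)}\Big(1+\frac un\big(vg_t(w)+t\,\E Z'(w)\big)+O(n^{-2})\Big),
\]
and $\E Z'$ converges. Hence $\Phi(u)-nI_1(2u)/u$ converges. By \eqref{EqLeading}, $\E\Tr\ee^{u\bU}-nI_1(2u)/u\to0$. So $\Delta_n(\tau)$ converges.

For the last claim, let $\nu_n$ and $\nu_n'$ be the expected counting measures of the points $n^{2/3}(\lambda_j-2)$ for $\bU$ and $\bH'$. Take $u=bn^{2/3}$ with $b>0$ fixed, so that $uc=u+O(1)$. By \eqref{EqLeading} and the bound $I_1(2x)\leq Cx^{-1/2}\ee^{2x}$, the integrals $\int\ee^{bx}\nu_n(\dd x)$ are bounded. By \eqref{EqComplexLow}, $\int\ee^{bx}(\nu_n'-\nu_n)(\dd x)\to0$.

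Since $b>0$ is arbitrary, the measures $\ee^x\nu_n(\dd x)$ and $\ee^x\nu_n'(\dd x)$ are tight with bounded mass. Along any subsequence on which both converge, the limits have the same Laplace transform and so coincide. Also
\[
 \ee^{-x}\,nV(2+xn^{-2/3})\1_{\{x>0\}}\longrightarrow\tfrac43x_+^{3/2}\ee^{-x}
\]
uniformly on $\R$. The contributions of the right edge to $\cV(\bH')$ and $\cV(\bU)$ thus differ by $o(1)$. Negative $u$ treats the left edge. In the Gaussian case the argument applies along any sequence $v=v_n$, which gives uniformity.
\end{proof}

\subsection{High frequencies and parity}

For $r_0\leq r'\leq r$, put $u=2\ii nr$, $u'=2\ii nr'$ and
\[
 \psi_n(r',r)=\Psi(u',au'+2su)+\kappa_n .
\]
The next lemma locates the parity effect. It comes from the pole at $w=0$, whose contribution changes as $r'$ crosses one.

\begin{lem}\label{LemOscillatory}
If $vr^2\leq\sqrt n$, then
\[
 |\psi_n(r',r)|\leq\omega(r')\defeq C\big(1+\big|\log|r'-1|\big|\big)\ee^{-r'} .
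\]
For fixed $r$ and $r'\neq1$, we have $\psi_n(r',r)-\kappa_n\1_{\{r'<1\}}\to0$.
\end{lem}

\begin{proof}
We have $au'+2su=2\ii h$ with $h=tr'+ns(2r-r')$. Hence $0\leq h-tr'\leq2n^{-3/4}$. Put $B(w)=P(w+\ii h)/P(w-\ii h)$, and recall that the roots $\lambda_j$ of $P$ lie in $[-2,2]$.

Suppose first that $r'\geq8/t$, so that $h\geq8$. The residue at zero cancels $\kappa_n$, and the remaining contour can be taken to be $|w-\ii h|=h/2$. On this circle $|B|\leq11^n$ and $|\ee^{u'w}|\leq\ee^{-8nr'}$. Both claims follow.

Now let $r_0\leq r'\leq8/t$, so that $h\leq2r'$ for $n\geq n_0$. Deform the contour into the segment $[-4,4]$, indented below zero, and the two rays $\pm4+\ii x$ with $x\geq0$. On the rays $|B|^2\leq(1+xh)^n$, so $|\ee^{u'w}B|\leq\ee^{-nr'x}$. The rays therefore contribute $O(1/n)$. On the real line $\ee^{u'w}B(w)=(-1)^n\ee^{\ii n\vartheta(w)}$, where
\[
 \vartheta(w)=2r'w-\frac2n\sum_{j=1}^n\arctan\frac{w-\lambda_j}h .
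\]
The function $\vartheta$ is odd because the spectrum of $\bX_0$ is symmetric. Each of its derivatives is bounded deterministically. Taking the half-residue at zero into account,
\begin{equation}\label{EqOscillatory}
\begin{split}
 \psi_n=(-1)^n\,\E\Big[\frac14&-\frac1{2\pi h}\int_0^4\cos(n\vartheta)\,\dd w\\
 &-\frac1{2\pi}\int_0^4\frac{\sin(n\vartheta)}w\,\dd w\Big]+O(1/n).
\end{split}
\end{equation}

We have $\vartheta'(w)=2r'+2\operatorname{Im}(g_t+Z'/n)(w+\ii h)$. By Lemma~\ref{LemGlobal}, outside an event of probability $O(\ee^{-\sqrt n})$, this is within $Cn^{-1/2}$, uniformly on $[0,4]$, of
\[
 \vartheta_\infty'(w)=2r'\Big(1-t\int\frac{\sigma_t(\dd x)}{(w-x)^2+t^2r'^2}\Big).
\]
At $w=0$ the bracket has positive derivative in $r'$. It vanishes at $r'=1$, since $g_t(\ii t)=-\ii$. Thus $\vartheta_\infty'(0)$ has the sign of $r'-1$, and $|\vartheta'_\infty(0)|\geq|r'-1|/C$.

Fix $r'\neq1$. The analytic function $\vartheta_\infty'$ has finitely many zeros in $[0,4]$, and zero is not one of them. Remove arbitrarily small neighbourhoods of these zeros and integrate by parts. This shows that the cosine integral tends to zero, as does the sine integral over $[w_1,4]$ for any fixed $w_1>0$. For small $w_1$, the substitution $x=|\vartheta(w)|$ on $[0,w_1]$ turns $\dd w/w$ into $(x^{-1}+k(x))\,\dd x$, with $k$ bounded in $C^1$. The sine integral therefore tends to $\frac\pi2\operatorname{sgn}(r'-1)$. It is always at most $C+\log n$ in modulus, so the exceptional event is negligible. Now \eqref{EqOscillatory} gives the stated limit.

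For the uniform bound, let $\alpha=|\vartheta'(0)|$. On $[0,\alpha/C]$ we have $\alpha/2\leq|\vartheta'|\leq2\alpha$. The part of this interval with $w\leq1/(n\alpha)$ contributes $O(1)$ to the sine integral, because $|\sin(n\vartheta)|\leq2n\alpha w$. The rest of it contributes $O(1)$ by one integration by parts. The whole sine integral is thus at most $C+\log^+(1/\alpha)$ in modulus. If $|r'-1|\geq C'n^{-1/2}$ with $C'$ large, then $\alpha\geq|r'-1|/C$ outside the exceptional event. Otherwise $\log n\leq C+2\big|\log|r'-1|\big|$. The claimed bound follows in either case.
\end{proof}

We now obtain the limit of $\varphi_{\bH'}$ at frequencies of order $n$, together with a bound that permits integration.

\begin{prop}\label{PropHigh}
For fixed $r>0$ with $r\neq1$,
\begin{equation}\label{EqProfile}
 \varphi_{\bH'}(2nr)=\frac12\ee^{-6vr^2}\Big(\ee^{-4vr}-(-1)^n\1_{\{r>1\}}\ee^{4vr}\Big)+o(1).
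\end{equation}
For all $r\geq r_0$,
\begin{equation}\label{EqHigh}
 \big|\varphi_{\bH'}(2nr)-\iota_n\ee^{-6n^2sr^2}\big|\leq\omega(r)+C(vr^2)^{1/3}\ee^{-vr^2/3}.
\end{equation}
\end{prop}

\begin{proof}
Let $u=2\ii nr$, so that $\ee^{su^2/2}\leq\ee^{-2vr^2/3}$. If $vr^2>\sqrt n$, then \eqref{EqHigh} follows from \eqref{EqScalarDecay}. Otherwise use the second form of \eqref{EqExact}, in which $|\ee^{su(u-u')}|\leq1$. Split the integral at $|u'|=2r_0n$. Apply \eqref{EqIntegrand}, with $y\leq4vr$, below this point and Lemma~\ref{LemOscillatory} above it. The last term in the bracket is then at most $Cvr+C(vr)^{2/3}\ee^{Cvr}$. Since $vr\leq(vr^2)^{1/2}$, this proves \eqref{EqHigh}.

For \eqref{EqProfile} use the first form of \eqref{EqExact} and $n^2s\to v$. By \eqref{EqLeading} and Lemma~\ref{LemOscillatory},
\[
 \Psi(u,au+2su)=-\kappa_n\1_{\{r>1\}}+o(1).
\]
By dominated convergence, the part of the last term in the bracket with $|u'|\geq2r_0n$ equals
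\[
 \kappa_n\1_{\{r>1\}}\,4vr\int_1^r\ee^{-4vr(r-r')}\dd r'+o(1).
\]
The sum of these two contributions is $-\kappa_n\1_{\{r>1\}}\ee^{-4vr(r-1)}+o(1)$.

In the remaining part put $u'=\ii\tau'$, and now write $y=4vr$. The bound \eqref{EqIntegrand} justifies dominated convergence in $\tau'$. For fixed $\tau'$, apply Lemma~\ref{LemBessel} at $u'$, with $nd\to\ii y$ and $n\delta\to\ii(t\tau'+y)$. Expanding the exponentials shows that $\delta\Psi$ tends to
\[
 \frac1{2\pi\ii}\oint\ee^{\ii(\tau'+y)\zeta+\ii\tau'/\zeta}\big(\zeta^{-1}-(1-t)\zeta\big)\frac{\dd\zeta}\zeta
 =\ii(t\tau'+y)\sum_{k\geq0}\frac{(-\tau'(\tau'+y))^k}{k!\,(k+1)!}.
\]
The series equals $2J_1(x)/x$ with $x=2\sqrt{\tau'(\tau'+y)}$. As $nsu\to\ii y/2$, this part of the bracket tends to $\ee^{-4vr^2}$ times
\[
 -y\int_0^\infty\frac{J_1(x)}x\,\dd\tau'
 =-\frac y2\int_0^\infty\frac{J_1(x)}{\sqrt{x^2+y^2}}\,\dd x
 =-\frac{1-\ee^{-y}}2;
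\]
see \cite[6.552.1]{GR} for the last integral. Add the first term $\frac12\ee^{-4vr^2}$ of the bracket and multiply by $\ee^{-2vr^2}$ to obtain \eqref{EqProfile}.
\end{proof}

\section{The imaginary Wigner counterexamples}\label{SectionProofs}

Put $\Xi_n=\varphi_\bU-n\widehat\sigma$ and $\chi_n=\frac12\1_{[1,2r_0n]}$. Then
\begin{equation}\label{EqExpansion}
 \cQ(\bH')=\cQ(\bU)+\cV(\bH')-\cV(\bU)+2\langle\Xi_n,\Delta_n\rangle+\|\Delta_n\|^2,
\end{equation}
and $\|\chi_n\|^2=\frac14\log(2r_0n)$. The last lemma will show that the cross term in \eqref{EqExpansion} is negligible.

\begin{lem}\label{LemCross}
The norms $\|\Xi_n\|$ are bounded. Both $\Xi_n$ and $\Xi_n(2n\,\cdot)$ tend weakly to zero in $L^2(\dd\tau/\tau)$, and $\langle\Xi_n,\chi_n\rangle\to0$.
\end{lem}

\begin{proof}
Boundedness follows from \eqref{EqGUEEnergy}. By \eqref{EqLeading}, for $\tau\leq2r_0n$,
\[
 \Xi_n(\tau)=\frac n\tau\big(J_1(2x)-J_1(2\tau)\big)+O(\tau^{2/3}/n),
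 \qquad x=\tau c(\ii\tau/n).
\]
Thus $\Xi_n\to0$ locally uniformly on $(0,\infty)$. By \eqref{EqGUETail} and the decay of $J_1$, we also have $\Xi_n(2n\,\cdot)\to0$ locally in $L^2$. This proves the weak convergence.

For the last claim, note that $\dd\tau/\tau^2=(1+O(x^2/n^2))\,\dd x/x^2$. Changing variables in the term containing $J_1(2x)$ gives
\[
 |\langle\Xi_n,\chi_n\rangle|\leq\frac Cn\int_0^n|J_1(2x)|\,\dd x
 +n\int_{\mathcal I}\frac{|J_1(2x)|}{x^2}\,\dd x+Cn^{-1/3}.
\]
Here $\mathcal I$ accounts for the shifted endpoints. It consists of an interval of length $O(n^{-2})$ at $1$ and a subinterval of $[r_0n,2r_0n]$. Every term is $O(n^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Finiteness follows from \eqref{EqReduction} and Lemma~\ref{LemDecay}. Write $\Delta_n=\chi_n+R_n^{(1)}+R_n^{(2)}$, where $R_n^{(1)}$ is supported on $\tau\leq\sqrt n$ and $R_n^{(2)}$ on $\tau>\sqrt n$.

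By Proposition~\ref{PropLow}, $R_n^{(1)}$ converges pointwise and is bounded by $C\min(\tau^{2/3},\tau^{-1/3})$. It therefore converges in both $L^1(\dd\tau/\tau)$ and $L^2(\dd\tau/\tau)$.

Let $\phi_0$ and $\phi_1$ denote the main term of \eqref{EqProfile} for even and odd $n$, respectively. They agree on $(0,1)$. For $r\leq r_0$, \eqref{EqLow} gives $|R_n^{(2)}(2nr)|\leq Cr^{1/3}$, and \eqref{EqLeading} gives $\varphi_\bU(2nr)\to0$. For $r\geq r_0$ we use \eqref{EqHigh} and \eqref{EqGUETail}. By dominated convergence, along the integers $n$ with $\iota_n=\iota$,
\[
 R_n^{(2)}(2n\,\cdot)\longrightarrow\phi_\iota-\tfrac12\1_{(0,r_0]}
\]
in $L^2(\dd r/r)$, and also in $L^1((0,r_0],\dd r/r)$.

These strong convergences and Lemma~\ref{LemCross} give $\langle\Xi_n,\Delta_n\rangle\to0$. Next,
\[
 \|\Delta_n\|^2=\tfrac14\log(2r_0n)+2\langle\chi_n,R_n^{(1)}+R_n^{(2)}\rangle+\|R_n^{(1)}\|^2+\|R_n^{(2)}\|^2 .
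\]
The second and third terms converge along the full sequence. The fourth converges along each parity, and its odd limit exceeds its even limit by
\[
 \int_1^\infty(\phi_1^2-\phi_0^2)\,\frac{\dd r}r
 =\int_1^\infty\ee^{-12vr^2}\,\ee^{-4vr}\ee^{4vr}\,\frac{\dd r}r=\Theta(v).
\]
By \eqref{EqExpansion}, \eqref{EqGUEEnergy} and Proposition~\ref{PropLow}, there is a constant $K$ with
\[
 \cQ(\bH')=\tfrac14\log n+K+\iota_n\Theta(v)+o(1).
\]
Removing the conditioning on $\bX_0$ changes this by $o(1)$. Proposition~\ref{PropComparison} gives the same expansion for $\cQ(\bH)$, and \eqref{EqReduction} gives the expansion of $\cF(\rho_n)$. Taking differences yields \eqref{EqIncrement}. The last assertion follows from $\Theta(1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmGaussian}]
Here $t=1$, $\bX_0=0$, and all constants are independent of $v$. Put $L=\log(1/v)$ and
\[
 z_n(\tau)=\iota_n\ee^{-3s\tau^2/2}\1_{\{\tau>2r_0n\}}.
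\]
Since $v/3\leq n^2s\leq v$, we have $\|z_n\|^2=\iota_nL/2+O(1)$.

For $n\geq n_0$, write $\varphi_{\bH'}-n\widehat\sigma=\chi_n+z_n+R_n$. The norm $\|\cdot\|$ is invariant under dilation, so the last term of \eqref{EqHigh} has norm independent of $v$. Hence \eqref{EqLow}, \eqref{EqHigh}, \eqref{EqGUETail} and Lemma~\ref{LemCross} give $\|R_n\|=O(1)$ and $\langle\chi_n,R_n\rangle=O(1)$. The functions $\chi_n$ and $z_n$ have disjoint supports. Also $\cV(\bH')=O(1)$, by Proposition~\ref{PropLow} and \eqref{EqGUEEnergy}. Therefore
\begin{equation}\label{EqUniform}
 \cQ(\bH')=\tfrac14\log n+\tfrac12\iota_nL+O(1+\sqrt L).
\end{equation}

The finitely many $n<n_0$ can be treated directly. As $P(w)=w^n$, the quantity $\Psi(u',\delta)+\kappa_n$ is the residue at $w=\delta/2$. By scaling, it equals $\ee^{u'\delta/2}$ times a polynomial in $u'\delta$ depending only on $n$. For $u'=\ii\tau'$ and $\delta=\ii(a\tau'+2s\tau)$ we have $-u'\delta\geq\tau'^2/(2n)$, so this residue is $O(\ee^{-\tau'^2/(8n)})$. The second form of \eqref{EqExact} gives
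\[
 \big|\varphi_{\bH'}(\tau)-\iota_n\ee^{-3s\tau^2/2}\big|\leq C\ee^{-\tau^2/(8n)}+Cs\tau\,\ee^{-s\tau^2/2}.
\]
The right side has bounded norm on $[1,\infty)$. Second moments give $|\varphi_{\bH'}-n\widehat\sigma|\leq C\tau$ and $\cV(\bH')\leq C$. Thus \eqref{EqUniform} holds for all $n\geq1$.

By Proposition~\ref{PropComparison}, \eqref{EqUniform} also holds for $\cQ(\bH)$. With \eqref{EqReduction}, this is the first assertion. Exactly one of $n$ and $n+1$ is odd, and $(n+1)^2\leq4n^2$, so the first assertion implies
\[
 (-1)^n\big(\cF(\rho_{n+1})-\cF(\rho_n)\big)\geq\frac{L/8-C(1+\sqrt L)}{n^2},\qquad n\geq1 .
\]
The numerator is positive once $v$ is smaller than an absolute constant.
\end{proof}

\end{document}
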